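# The Price of Eviction: Synthetic KV Caches Can Be Exponentially Smaller

Claude

*Autonomous unpublished manuscript*

**Abstract.** A KV cache can be shrunk by *eviction*, which keeps some of its entries and corrects for the rest, or by *compaction*, which writes new entries. Corrected eviction is known to be nearly optimal on the hardest caches. We compare the two on the *same* cache, for one attention head with positive entry weights. We (1) construct, for every fixed accuracy ε, an n-token cache that O(log n) synthetic entries reproduce on every query, while every eviction with fewer than n^c entries has constant error; (2) show that, for compactions accurate on a convex query set, no larger than exponential gap is possible; (3) show that under smoothed subgaussian queries, sampling from H2O scores matches any K-entry compaction, up to a constant factor in error, with (Ke^Δ)^{O(1)} entries; and (4) show that neither the factor e^Δ nor a polynomial loss in K can be removed. Here Δ is at most the square root of the head dimension, and is constant when query norms fluctuate by a small constant fraction. The constants depend on the accuracy and on the amount of smoothing.

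## 1 Introduction

Geh et al. [1] read KV eviction as expectation estimation. They sample the entries to keep and use importance weights to repair attention at decode time. Compaction methods such as Cartridges [2] instead optimize new keys and values, at much greater cost. Attention Matching [3] lies between the two: it keeps original keys and refits their weights and values. These lines of work leave a basic question open: once eviction may correct for what it drops, is anything gained by writing new keys?

Existing theory suggests that little is gained. Weighted subsets attain optimal or nearly optimal rates over broad classes of caches [4–7]. However, these are minimax statements. They do not exclude a cache that compaction finds easy and eviction finds hard.

We show that such caches exist and that the gap is exponential, even when the compaction must be accurate on all of $\mathbb R^d$. We then show that the exponential gap is fragile. If the queries contain enough Gaussian noise, the algorithm of Geh et al. competes with every compaction of every cache.

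Our contributions are:

1. **An exponential separation** between eviction and compaction at every fixed accuracy (Section 3).
2. **A matching exponential upper bound** for compactions accurate on a convex set (Section 3).
3. **A simulation theorem for smoothed queries**, with no assumption on the keys (Section 4).
4. **Two Gaussian lower bounds** showing that both losses in the simulation are necessary (Section 4).

## 2 Preliminaries

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants.

**Attention.** A cache consists of keys $k_i\in\mathbb R^d$, values $v_i$ and weights $w_i>0$. Write
$$Z(q)=\sum_i w_ie^{\langle q,k_i\rangle},\qquad Y(q)=\sum_i w_ie^{\langle q,k_i\rangle}v_i,\qquad \Lambda=\log Z,\qquad p_q(i)=\frac{w_ie^{\langle q,k_i\rangle}}{Z(q)}.$$
The original cache always has $|v_i|\le1$.

**Eviction and compaction.** A *compaction* is any other cache. An *eviction* is a compaction whose keys are original keys. Its positive weights and its values are arbitrary. This includes top-$k$ rules, importance weighting and Attention Matching with selected keys.

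**Error.** Tokens appended after compression contribute a mass $z\ge0$ and a mean value $u$ with $|u|\le1$. Following [3], we ask for accuracy whatever is appended. With primes marking the compressed cache,
$$\operatorname{err}(q)=\sup_{z,u}\left|\frac{Y+zu}{Z+z}-\frac{Y'+zu}{Z'+z}\right|.$$
The *mean error* under a query law $\mathcal D$ is $\mathbb E\operatorname{err}(q)$, also averaged over any randomness of the algorithm.

**Lemma 1.** *We have $\operatorname{err}\ge\tanh(|\Lambda-\Lambda'|/4)$, with equality if all values in both caches vanish. If the compressed values have norm at most 1, then $\operatorname{err}\le(|Y-Y'|+|Z-Z'|)/Z$.*

**Probabilistic eviction.** We use the method of [1] with the H2O proposal [8]. Draw $T$ independent queries from $\mathcal D$ and let $\pi$ be the average of their attention distributions. Draw $m$ indices from $\pi$. An index drawn $c_i>0$ times is kept with weight $w_ic_i/(m\pi_i)$. The error is measured on a fresh query.

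**Definition 1.** A cache is *$(L,\delta)$-covered* under $\mathcal D$ if some probability vector $\rho$ satisfies
$$\Pr_{q\sim\mathcal D,\ J\sim p_q}\big[p_q(J)>L\rho_J\big]\le\delta.$$

**Lemma 2.** *On an $(L,\delta)$-covered cache, probabilistic eviction with $T\ge2L/\delta$ and $m\ge L/\delta^3$ has mean error at most $11\delta$.*

Appendix A discusses related work, and Appendix B proves both lemmas.

## 3 Eviction Can Be Exponentially Weaker than Compaction

A compaction fitted to one query law could be small merely because it ignores other queries. We rule this out.

> **Goal.** If a small synthetic cache is accurate on *every* query, must some small corrected eviction be accurate too?

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $C_\varepsilon,c_\varepsilon>0$ such that the following holds for infinitely many $n$. There are a query law $\mathcal D$ and a cache of $n$ tokens, with unit weights, values in $\{0,1\}$, and dimension and key norms at most $C_\varepsilon\log n$, such that:*

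*(a) some compaction with at most $C_\varepsilon\log n$ entries has $\operatorname{err}(q)\le\varepsilon$ for all $q\in\mathbb R^d$;*

*(b) every eviction with at most $n^{c_\varepsilon}$ entries has mean error at least $1/4$ under $\mathcal D$;*

*(c) if such an eviction keeps the original values, its mean error is at least $1/10$ even when no tokens are appended.*

*Proof sketch.* The main keys, called needles, are the $\pm1$ solutions of a sparse system of Partition equations in $N$ variables. Queries range over the real solutions. A few guard keys dominate attention outside the cube $[-1,1]^N$.

A needle's logit measures the average distance of the query's coordinates from that needle. Expansion of the system prevents the distance to the nearest sign vector from concentrating on a few coordinates. Averages over constantly many coordinates therefore estimate it with small *relative* error. Only $O(N)$ such local averages are needed, and they are the synthetic keys.

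An eviction has no such keys. Near a typical needle, each kept entry varies either much faster or much more slowly than that needle. Appendix C gives the full proof. ∎

The lower bounds hold for every subset, so they cover randomized evictions that know $\mathcal D$. Part (c) concerns the usual model of attention coresets. The size of the gap is optimal up to the constant in the exponent.

**Proposition 2.** *Let $\varepsilon\le1/100$. Suppose a $K$-entry compaction has $\operatorname{err}\le\varepsilon$ throughout a convex set. Under every query law on that set, probabilistic eviction with $m,T=(1/\varepsilon)^{O(K)}$ has mean error $O(\varepsilon)$.*

## 4 Smoothed Queries Narrow the Gap

The hard queries in Theorem 1 lie very close to the vertices of a polytope. We now add noise.

**Definition 2.** For $\kappa\ge1$ and $\omega\ge0$, a query law is *$(\kappa,\omega)$-smoothed* if it is an affine image of
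$$e^{\omega\zeta}(x+g).$$
Here $\zeta\sim N(0,1)$, $g\sim N(0,I_d)$ and $x$ are independent, and $\mathbb Ee^{\langle u,x\rangle}\le e^{\kappa^2|u|^2/2}$ for all $u$. Set $\Delta=\min(\sqrt d,1/\omega)$.

The vector $x$ may be discrete or multimodal, and $\omega$ measures the fluctuation of the query's scale. Every Gaussian law is $(1,0)$-smoothed.

**Theorem 3.** *Let $\delta\le1/10$ and $\lambda=\log(1/\delta)$. Let $\mathcal D$ be $(\kappa,\omega)$-smoothed with $\omega\le\lambda^{-1/2}$. Suppose some $K$-entry cache satisfies $\Pr[|\Lambda-\Lambda'|>b]\le\delta$. Then the original cache is $(L,C\delta)$-covered, with*
$$\log L\le C\kappa\lambda^2(b+\lambda)\big(\log(K\lambda)+\Delta\big).$$
*In particular, let $\varepsilon\le1/20$ and $\omega\le\log(1/\varepsilon)^{-1/2}$. If a $K$-entry compaction has mean error at most $\varepsilon$, then probabilistic eviction has mean error $O(\varepsilon)$ with*
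$$m,T\le(Ke^{\Delta})^{\kappa\,\mathrm{polylog}(1/\varepsilon)}.$$

*Proof sketch.* The compaction makes $\Lambda$ nearly affine on each of $K$ polyhedra. If $\Lambda$ is nearly affine on a segment from a point $c$ to slightly beyond $q$, then $p_c$ is a good proposal for $p_q$. One center therefore serves a slightly shrunken copy of each polyhedron.

We cut the remaining shell into polyhedra and repeat. Smoothing ensures that each round removes about half of the remaining probability, so $O(\lambda)$ rounds suffice. Appendix D gives the full proof. ∎

The first hypothesis does not mention values. Under smoothed queries, a constant-factor approximation of the softmax denominator already certifies compressibility for every assignment of bounded values.

For fixed $\varepsilon$, $\kappa$ and admissible $\omega>0$, the budget is polynomial in $K$ in every dimension. For $\omega=0$ it is $K^{O(1)}e^{O(\sqrt d)}$. Both losses occur already for independent Gaussian keys.

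**Theorem 4.** *Let $\varepsilon\le1/10$.*

*(a) Let $q=e^{\omega\zeta}g$ with $\omega\le1$. Some cache has a one-entry compaction of mean error at most $\varepsilon$, while every eviction of mean error at most $1/2$ keeps at least $\exp(c\varepsilon\Delta-C)$ entries.*

*(b) Let $q\sim N(0,I_d)$, and let $d\to\infty$ with $\log K/\sqrt d\to\infty$ and $\log K/d\to0$. For some $c_\varepsilon>0$ and all large $d$, some cache has a $K$-entry compaction of mean error at most $\varepsilon$, while every eviction with at most $K^{1+c_\varepsilon}$ entries has mean error at least $1-o(1)$.*

The proof is in Appendix E.

## 5 Conclusion

Correcting weights and values does not make eviction as expressive as compaction. For compactions accurate on all queries, the worst-case loss at fixed accuracy is exponential. Under smoothed queries it falls to a polynomial, times a factor governed by how tightly query norms concentrate. Sampling from accumulated attention scores attains both upper bounds. It remains open whether an efficient algorithm can find the smaller synthetic caches in general.

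## A Related Work

Nearly tight bounds for attention compression are known under norm constraints [4, 5] and similarity constraints [6]. The closest work is [7], whose minimax lower bounds allow synthetic entries and whose matching upper bounds use reweighted subsets. All four take a worst case over caches, whereas we fix the cache. In Bayesian inference, synthetic points can beat subsets by a factor of order the dimension [9]. Replacing diffuse entries by a single token, as in Theorem 4(a), is used in practice [16].

Several tools are borrowed. The truncation in Lemma 2 follows [10]. Lemma 3 uses Gallager's random ensemble and adapts the null-space argument of [11], in the spirit of LP decoding [12]. Expander averaging [13] and the Gumbel-max identity are standard. The recursion in Appendix D is modeled on Whitney decompositions. The stable limit in Appendix E is known [15], and we rederive the case we need.

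## B Error and Sampling

*Proof of Lemma 1.* Replacing a unit vector $u$ by $-u$ changes the difference of the two outputs by a vector of norm $2|z/(Z+z)-z/(Z'+z)|$. One of the two differences has at least half this norm. That half is maximized at $z=\sqrt{ZZ'}$, where it equals $\tanh(|\Lambda-\Lambda'|/4)$. If all values vanish, it is the entire error.

For the upper bound, let $o,o'$ be the two outputs. Then
$$(Z+z)(o'-o)=(Y'-Y)-(Z'-Z)o',\qquad |o'|\le1.\qquad∎$$

*Proof of Lemma 2.* Let $q_0$ be the test query and $S_i=\sum_{a=0}^Tp_{q_a}(i)$. By exchangeability,
$$\mathbb E\sum_ip_{q_0}(i)\mathbf 1[S_i<\delta(T+1)\rho_i]=\mathbb E\sum_i\frac{S_i}{T+1}\mathbf 1[S_i<\delta(T+1)\rho_i]\le\delta.$$
If $S_i\ge\delta(T+1)\rho_i$ and $p_{q_0}(i)\le L\rho_i$, then $\pi_i\ge\delta\rho_i/2$. So the indices with $p_{q_0}(i)/\pi_i>L':=2L/\delta$ have expected attention mass at most $2\delta$.

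Given the queries, $Z'/Z$ and $Y'/Z$ are unbiased averages of $m$ independent terms. The indices with ratio at most $L'$ contribute variance at most $L'/m$. The others contribute expected absolute error at most twice their attention mass. By Lemma 1, the mean error is at most $2\sqrt{L'/m}+8\delta\le11\delta$. ∎

## C The Exponential Separation

A bar, or $\operatorname{avg}$, denotes the average of a vector's $N$ coordinates. Exponentials of vectors are taken coordinatewise.

### C.1 A system of Partition equations

**Lemma 3.** *For every $\eta\in(0,1/100)$ there is $\tau>0$ such that, for infinitely many $N$, there is a $\{0,\pm1\}$-matrix $A$ with $N$ columns and the following properties. Put $\mathcal A=\{\pm1\}^N\cap\ker A$.*

1. *$|\mathcal A|\ge2^Ne^{-N/6400}$.*
2. *Distinct members of $\mathcal A$ differ in more than $2\tau N$ coordinates.*
3. *Let $q\in\ker A$, and let $x_i$ be the distance from $q_i$ to the nearest odd integer. The $\lfloor\tau N\rfloor$ largest coordinates of $x$ sum to at most $4\eta\|x\|_1$.*

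*Proof.* Let $D=\lceil2/\eta\rceil$. Choose an even $D'$ with $(D/D')\log(D'+1)\le1/6400$, and let $N$ be a large multiple of $D'$. Take $D$ independent uniform partitions of $[N]$ into blocks of size $D'$.

Fix a set of size $s\le N/2$ and expose its $Ds$ placements in order. Each lands in a block already used by the set with conditional probability at most $2sD'/N$. The probability that some set of size $s$ has at least $2s$ such collisions is at most
$$\binom Ns2^{Ds}(2sD'/N)^{2s}\le(4e\,2^DD'^2s/N)^s.$$
For small $\tau$, these bounds sum to less than 1 over $1\le s\le2\tau N$. We may therefore fix partitions for which
$$\text{every }U\text{ with }|U|\le2\tau N\text{ meets at least }(1-\eta)D|U|\text{ blocks.}\tag{1}$$

Give $A$ one row supported on each block, with independent uniform signs. A fixed sign vector satisfies each of the $DN/D'$ rows independently, with probability at least $1/(D'+1)$. Some signing therefore gives property 1.

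By (1), every nonempty $U$ with $|U|\le2\tau N$ meets some block exactly once. It cannot be the support of a kernel vector, which gives property 2.

For property 3, let $o_i$ be an odd integer nearest to $q_i$. Rows have even support, so every entry of $A(q-o)$ is an even integer. The triangle inequality modulo 2 gives, within each block,
$$x_i\le\sum_{j\ne i}x_j.\tag{2}$$
Order the coordinates so that $x$ is nonincreasing. Cut them into consecutive groups $U_0,U_1,\dots$ of size $k=\lfloor\tau N\rfloor$, the last possibly smaller. Call the first index in a block its *leader*.

Sum over the blocks meeting $U_0$. Let $F$ be the total of $x$ over their leaders, $O_0$ the total over their other members in $U_0$, and $O_1$ the total over their members outside $U_0$. Then $F+O_0=D\|x_{U_0}\|_1$, and (2) gives $F\le O_0+O_1$.

By (1), the first $j\le k$ indices occur as nonleaders at most $\eta Dj$ times. Summation by parts gives $O_0\le\eta D\|x\|_1$.

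For $l\ge1$, applying (1) to $U_0\cup U_l$ shows that $U_l$ has at most $2\eta Dk$ incidences with blocks meeting $U_0$. Each coordinate in $U_l$ is at most $\|x_{U_{l-1}}\|_1/k$. Hence $O_1\le2\eta D\|x\|_1$. Finally,
$$D\|x_{U_0}\|_1\le2O_0+O_1\le4\eta D\|x\|_1.\qquad∎$$

We also use a standard fact [13]. For every $\lambda_0>0$ there is an $r$ such that, for all large $N$, some $r$-regular multigraph on $[N]$ has a normalized adjacency matrix $M$ of operator norm at most $\lambda_0$ on mean-zero vectors. Take $\lambda_0=\eta\sqrt\tau$. Then every $x$ as in property 3 satisfies
$$\operatorname{avg}|Mx-\bar x|\le9\eta\bar x.\tag{3}$$
Indeed, the $k$ largest coordinates contribute at most $8\eta\bar x$, since $M$ is doubly stochastic. The other coordinates are at most $\bar x/\tau$. Their vector has root mean square at most $\bar x/\sqrt\tau$, and so contributes at most $\eta\bar x$.

### C.2 The two caches

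Set $\gamma=2^{-20}$ and $\eta=\gamma\varepsilon/34$, and apply Lemma 3. Choose $\Theta\ge1/\tau$ such that $e^\Theta$ is an integer and $e^{-\Theta}\le\eta/2$. Choose an integer $\Gamma\ge11$ with $2(1+\eta)^{1-\Gamma}\le\eta$. These constants depend only on $\varepsilon$. Let $N$ be large and $R=\Theta N$.

The query space is $\ker A$, identified isometrically with $\mathbb R^d$. Define
$$B(q)=\gamma+\frac\gamma N\sum_{i}\left(e^{-\Gamma R(1-q_i)}+e^{-\Gamma R(1+q_i)}\right),$$
$$T(q)=\sum_{a\in\mathcal A}\exp\Big(-\frac RN\sum_i(1-a_iq_i)\Big),$$
$$S(q)=\frac1N\sum_{j=1}^N\sum_{\sigma}\exp\Big(-R\sum_iM_{ji}(1-\sigma_iq_i)\Big),$$
where $\sigma$ ranges over sign assignments to the neighbors of $j$.

Each summand is the exponential of an affine function, and so defines a cache entry. The entries of $B$ are one *sink* and $2N$ *guards*, with value 0. The entries of $T$ are the *needles*. The entries of $T$ and $S$ have value 1.

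The original cache is $B+T$. The compaction is $B+S$, which has at most $(2^r+3)N$ entries.

Multiplying both caches by $Ne^{\Gamma R}/\gamma$ preserves the error and makes the original weights integers. Repeating entries then gives an unweighted cache with $e^{N/2}\le n\le e^{O_\varepsilon(N)}$ tokens. Its dimension is at most $N$ and its key norms are at most $\Gamma R$. We continue with the unscaled weights.

### C.3 Proof of Theorem 1(a)

By Lemma 1, it suffices to show $|S-T|/B\le17\eta/\gamma$ on $\ker A$. Fix $q$ and a sign vector $s$ with $s_iq_i=|q_i|$. Put
$$W_i=R(1-|q_i|),\qquad V_i=\max(-W_i,0),\qquad P=\operatorname{avg}e^V.$$
The quantity $R(1-\sigma_iq_i)$ equals $W_i\ge-V_i$ if $\sigma_i=s_i$, and is at least $R$ otherwise. Jensen's inequality gives $\operatorname{avg}e^{MV}\le P$ and $e^{\bar V}\le P$. Separating the assignments that agree with $s$,
$$0\le S-\operatorname{avg}e^{-MW}\le2^re^{-R/r}P\le\eta P.\tag{4}$$

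A needle at Hamming distance $h$ from $s$ contributes at most $e^{-\Theta h}P$. At most one needle has $h\le\tau N$. So the needles other than $s$ contribute at most
$$(e^{-\Theta}+2^Ne^{-\Theta\tau N})P\le\eta P.\tag{5}$$
In particular, $S,T\le2P$. Also $B\ge\gamma\operatorname{avg}e^{\Gamma V}\ge\gamma P^\Gamma$.

**Case $P\ge1+\eta$.** Here $|S-T|/B\le2P^{1-\Gamma}/\gamma\le\eta/\gamma$.

**Case $P<1+\eta$.** Here $\bar V\le\eta$. We first show that
$$|T-e^{-\bar W}|\le2\eta.\tag{6}$$
If $s\in\mathcal A$, this follows from (5). Otherwise $As$ is a nonzero integer vector while $Aq=0$, so $\|q-s\|_1\ge1$. Then $\bar W=\Theta\|q-s\|_1-2\bar V\ge\Theta-2\eta$. Both terms in (6) therefore lie in $[0,2\eta]$.

Let $W^+=W+V\ge0$ and $X=Rx$, with $x$ as in Lemma 3. Coordinatewise,
$$|X-W^+|\le V,\qquad 0\le e^{-MW}-e^{-MW^+}\le e^{MV}-1.$$
The second relation also holds with $M$ replaced by the global average. Since $e^{-y}$ is 1-Lipschitz on $y\ge0$,
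$$|\operatorname{avg}e^{-MW}-\operatorname{avg}e^{-MX}|\le2\eta,\qquad|e^{-\bar W}-e^{-\bar X}|\le2\eta.\tag{7}$$

For $t>0$ and $y\ge0$, convexity gives $|e^{-y}-e^{-t}|\le|y-t|/t$. Together with (3), this yields
$$|\operatorname{avg}e^{-MX}-e^{-\bar X}|\le9\eta,\tag{8}$$
which is trivial when $\bar X=0$. Combining (4) and (6)–(8) gives $|S-T|\le17\eta$. Since $B\ge\gamma$, part (a) follows. ∎

### C.4 Proof of Theorem 1(b) and (c)

Let $\mathcal D$ be uniform on the queries $(1-t/R)a$, with $a\in\mathcal A$ and $t\in\{1,2,20\}$. Fix $a$ and regard masses as functions of $t$:

- Needle $b$ is proportional to $e^{-t\langle a,b\rangle/N}$.
- The $N$ guards that are *tight* at $a$, meaning that their exponent vanishes there, are proportional to $e^{-\Gamma t}$.
- The opposite guards are proportional to $e^{-\Gamma(2R-t)}$.

The needles other than $a$ contribute at most $2^Ne^{-2\Theta\tau N}$. Hence
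$$Z(t)=e^{-t}+\gamma+\gamma e^{-\Gamma t}+o(1).\tag{9}$$

Consider an eviction with $m\le e^{N/12800}$ entries. Call $a$ *far* if $|\langle a,b\rangle|\le N/40$ for every kept needle $b$. By Hoeffding's inequality and property 1, the fraction of $\mathcal A$ that is not far is at most $2me^{-N/3200+N/6400}=o(1)$. For far $a$, every kept entry other than a tight guard loses at most a factor $e^{18/40}<2$ between $t=2$ and $t=20$.

**Part (b).** Suppose $a$ is far and $|\Lambda'-\Lambda|\le4$ at all three values of $t$. Since $Z'(1)\le e^4$, the tight guards contribute at most $e^{4-\Gamma}\le e^{-7}$ at $t=2$. Since $Z'(2)\ge e^{-6}$, the other entries contribute at least $e^{-6}/2$ there. Thus $Z'(20)\ge e^{-6}/4$. But (9) gives $Z'(20)\le2\gamma e^4<e^{-6}/4$, a contradiction.

By Lemma 1, the mean error is at least $(1-o(1))\tanh(1)/3>1/4$.

**Part (c).** Far vectors come in pairs $\pm a$. In each pair, choose a member whose tight guards carry at least half of the total weight of the kept guards. For it, the kept parts $B',T'$ satisfy $B'(20)\le2B'(2)$ and $T'(20)\ge T'(2)/2$. The output $T'/(T'+B')$ therefore falls between these two queries by at most
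$$\max_{y\ge0}\left(\frac y{1+y}-\frac y{4+y}\right)=\frac13.$$
The true output falls from above $0.99$ to below $0.01$. So the mean error at $z=0$ is at least $(1-o(1))(0.98-1/3)/6>1/10$.

Since $N=\Theta_\varepsilon(\log n)$, Theorem 1 follows. ∎

### C.5 Proof of Proposition 2

Lemma 1 gives $|\Lambda-\Lambda'|\le5\varepsilon$ on the convex set. For any cache,
$$\langle\sqrt{p_q},\sqrt{p_c}\rangle=\exp\left(\Lambda\Big(\frac{q+c}2\Big)-\frac{\Lambda(q)+\Lambda(c)}2\right).$$
The unit vectors $\sqrt{p'_q}\in\mathbb R^K$ contain a $\sqrt\varepsilon$-net of size at most $(3/\sqrt\varepsilon)^K$. If $c$ is a query whose net point is nearest to that of $q$, then
$$\langle\sqrt{p_q},\sqrt{p_c}\rangle\ge e^{-10\varepsilon}(1-\varepsilon/2),\qquad\text{so}\qquad|\sqrt{p_q}-\sqrt{p_c}|^2\le21\varepsilon.$$
An index with $p_q(i)>4p_c(i)$ contributes at least $p_q(i)/4$ to this squared distance. Averaging $p_c$ over the net shows that the cache is $(4(3/\sqrt\varepsilon)^K,84\varepsilon)$-covered. Apply Lemma 2. ∎

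## D Simulation under Smoothed Queries

Absorb the affine map into the keys and weights, so that $q=s(x+g)$ with $s=e^{\omega\zeta}$. This law has a density, so hyperplanes are null sets. With notation local to this appendix, set
$$S=\lceil\log_2(1/\delta)\rceil,\qquad N=(K+S)^S,\qquad\nu=\log(2N/\delta),\qquad W=\kappa(\nu+\Delta\sqrt\lambda).$$
Let $\eta=c_0/W$ for a small absolute constant $c_0$, and let $\tau=\eta/S$. Write $H_{c,t}(q)=c+e^t(q-c)$ for dilation about a center $c$.

### D.1 Small dilations nearly preserve probability

**Lemma 4.** *Fix at most $N$ centers of norm at most $9\kappa\sqrt\nu$. There is an event $\mathcal T\subseteq\{|\zeta|\le\sqrt{2\lambda}\}$ with $\Pr[\mathcal T^c]\le8\delta$ such that, for every center $c$, every $|t|\le\eta$ and every Borel set $U$,*
$$\Pr[q\in U,\ \mathcal T]\le2\Pr[q\in H_{c,t}U].$$

*Proof.* Let $\mathcal T$ require
$$|\zeta|\le\sqrt{2\lambda},\qquad\big||g|^2-d\big|\le2\sqrt{d\lambda}+2\lambda,\qquad|x|^2\le4\kappa^2(d+\lambda),$$
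$$|\langle g,x\rangle|\le|x|\sqrt{2\lambda},\qquad|\langle g,c\rangle|\le|c|\sqrt{2\nu}\quad\text{for all centers}.$$
The probability bound follows from standard Gaussian and chi-square tails, together with
$$\mathbb Ee^{|x|^2/(4\kappa^2)}=\mathbb Ee^{\langle g,x\rangle/(\sqrt2\kappa)}\le\mathbb Ee^{|g|^2/4}=2^{d/2}.$$
On $\mathcal T$ we have $e^{-\sqrt2}\le s\le e^{\sqrt2}$.

For fixed $x$, we realize $H_{c,t}$ by a bijection of $(\zeta,g)$. Let $J$ be its Jacobian times the ratio of the new to the old Gaussian density. By change of variables, $\Pr[q\in H_{c,t}U]=\mathbb E[J\mathbf 1_{q\in U}]$.

If $\Delta=\sqrt d$, send $g$ to $e^tg+(e^t-1)y$, where $y=x-c/s$. Then
$$\log J=td-\tfrac12(e^{2t}-1)|g|^2-e^t(e^t-1)\langle g,y\rangle-\tfrac12(e^t-1)^2|y|^2.$$
On $\mathcal T$, both $||g|^2-d|$ and $|\langle g,y\rangle|$ are $O(W)$, and $|g|^2+|y|^2=O(W^2)$.

If $\Delta=1/\omega$, send $(\zeta,g)$ to $(\zeta+t/\omega,\ g+uc/s)$, where $u=e^{-t}-1$. The Jacobian is 1, and
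$$\log J=-\frac{t\zeta}\omega-\frac{t^2}{2\omega^2}-\frac{u\langle g,c\rangle}s-\frac{u^2|c|^2}{2s^2}.$$

In both cases $|\log J|\le C(|t|W+t^2W^2)$ on $\mathcal T$. For small $c_0$, this gives $J\ge1/2$. ∎

### D.2 Proof of Theorem 3

**Step 1: a piecewise affine approximation.** Let $\xi_j$ be independent standard Gumbel variables, and put
$$F(q)=\max_{j\le K}\big(\log w'_j+\langle q,k'_j\rangle+\xi_j\big).$$
For each $q$, the difference $F(q)-\Lambda'(q)$ is standard Gumbel. Its absolute value exceeds $\lambda$ with probability at most $2\delta$. We can therefore fix $\xi$ so that
$$E=\{q:|F(q)-\Lambda(q)|>B\},\qquad B=b+\lambda,$$
has probability at most $3\delta$.

Up to a null set, $\mathbb R^d$ splits into at most $K$ open polyhedra on which $F$ is affine, each defined by at most $K-1$ inequalities. These are the *pieces* of level 0.

**Step 2: cores and shells.** For a piece $P$ of level less than $S$, let $G_P$ be the event that $q\in P\setminus E$ and $|\zeta|\le\sqrt{2\lambda}$. Discard $P$ if $\Pr[G_P]<\delta/N$. Otherwise give it the center $c=\mathbb E[q\mid G_P]\in P$. Since $\Lambda-F$ is convex on $P$,
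$$\Lambda(c)\le F(c)+B.\tag{10}$$

For a unit vector $u$ and $t>0$, Jensen's inequality gives
$$t\,\mathbb E[\langle u,x+g\rangle_+\mid G_P]\le\log\frac{1+e^{\kappa^2t^2}}{\Pr[G_P]}\le\kappa^2t^2+\nu.$$
Optimizing $t$ and using $s\le e^{\sqrt2}$ shows that $|c|\le9\kappa\sqrt\nu$.

The sets $P_j=H_{c,-j\tau}P$ are nested. Choose $j\in\{1,\dots,S\}$ with
$$\Pr[q\in E\cap(P_{j-1}\setminus P_j)]\le\Pr[q\in E\cap P]/S,\tag{11}$$
and call $P_j$ the *core* of $P$.

Write $P=\{q:\langle a_f,q-c\rangle<1\text{ for all }f\}$ with distinct nonzero $a_f$. Up to a null set, $P\setminus P_j$ is the disjoint union over $f$ of
$$\{q:\ e^{-j\tau}<\langle a_f,q-c\rangle<1,\quad\langle a_f-a_{f'},q-c\rangle>0\text{ for all }f'\ne f\}.$$
These are pieces of the next level. Each needs at most one more inequality than $P$. So every processed piece has at most $K+S$ children, and levels $0,\dots,S-1$ contain at most $N$ pieces in total. Pieces of one level are disjoint, and all cores are disjoint. Apply Lemma 4 to the resulting centers.

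**Step 3: almost every query can be extended.** Let $\alpha_l$ be the probability of lying in a piece of level $l$. By Lemma 4, the core of $P$ has probability at least $\frac12\Pr[q\in P,\mathcal T]$. Thus $\alpha_{l+1}\le\alpha_l/2+4\delta$, and $\alpha_S\le9\delta$. The events $G_P$ of discarded pieces have total probability at most $\delta$.

For $q$ in a core $P_j$ with center $c$, put $q^+=H_{c,\tau}q\in P_{j-1}$. Lemma 4 and (11) give
$$\Pr[q\text{ lies in a core},\ q^+\in E,\ \mathcal T]\le2\sum_P\left(\Pr[q\in E\cap P_j]+\frac{\Pr[q\in E\cap P]}S\right)\le12\delta.$$
Hence, with probability $1-O(\delta)$, the query lies in a core and neither $q$ nor $q^+$ lies in $E$.

**Step 4: the centers are good proposals.** For such a query, let $\theta=e^\tau-1\in[\tau,1]$, so that $q^+=(1+\theta)q-\theta c$. The three points $c,q,q^+$ lie in a piece on which $F$ is affine. Using (10),
$$\sum_ip_q(i)\left(\frac{p_q(i)}{p_c(i)}\right)^\theta=\exp\big(\Lambda(q^+)+\theta\Lambda(c)-(1+\theta)\Lambda(q)\big)\le e^{4B}.$$
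By Markov's inequality, the indices with $p_q(i)>e^{(4B+\lambda)/\tau}p_c(i)$ have attention mass at most $\delta$.

Let $\rho$ be the average of $p_c$ over all centers. (If there are none, the failure bound $O(\delta)$ is at least 1 and any $\rho$ works.) The cache is then $(L,C\delta)$-covered with
$$\log L=\log N+(4B+\lambda)/\tau.$$
Substituting $S=O(\lambda)$ and $\nu=O(\lambda\log(K\lambda))$ gives the stated bound.

Finally, mean error $\varepsilon$ implies $\Pr[|\Lambda-\Lambda'|>4]\le2\varepsilon$ by Lemma 1. Take $b=4$ and $\delta=2\varepsilon$, and apply Lemma 2. ∎

## E Gaussian Lower Bounds

Both parts of Theorem 4 use the same cache. Given $1\le\beta^2=o(d)$, let $\sigma^2=\beta^2/d$ and $n=\lceil d^2e^{2\beta^2}\rceil$. Draw $n$ independent keys from $N(0,\sigma^2I_d)$, with unit weights and zero values. Define $U$ by
$$\Lambda(q)=\log n+\sigma^2|q|^2/2+\log U(q).$$
For fixed $q$ with $|q|^2\le2d$, the variable $U(q)$ has mean 1 and variance at most $d^{-2}$. Also $\log n=o(d)$. For large $d$ we can therefore fix keys, all of norm $(1+o(1))\beta$, such that
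$$\mathbb E_q\big[|U-1|\,\mathbf 1_{|q|^2\le2d}\big]\le2/d.\tag{12}$$

*Proof of Theorem 4(a).* Take $\beta^2=c_1\varepsilon\Delta$ for a small constant $c_1$. We may assume that $\beta$, and hence $d$, exceeds a large constant, since the claim is otherwise trivial.

Use one entry with key 0, value 0 and weight $ne^{\beta^2/2}$. We have $\tanh(|\log U|/4)\le|U-1|$ and $\mathbb E\big||q|^2/d-1\big|\le C/\Delta$. By Lemma 1 and (12), the mean error is at most $2/d+C(1+\beta^2)/\Delta\le\varepsilon$.

Suppose an eviction with $m$ entries has mean error at most $1/2$. Apply Lemma 1 to both approximations, with threshold 8. The eviction's log mass is then within 16 of a constant with probability at least $1-0.6/\tanh2>0.37$. A Gumbel variable exceeds 3 in absolute value with probability below $0.05$. As in Step 1 of Appendix D, there are offsets $b_i$ for which $\max_i(\langle q,k_i\rangle+b_i)$, over kept keys, lies in a fixed interval of length 38 with probability at least $0.3$.

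Nazarov's inequality [14] states that the maximum of $m$ jointly Gaussian variables, with arbitrary means and standard deviations at least $s_0$, lies in an interval of length $\ell$ with probability at most $\ell(\sqrt{2\log m}+2)/s_0$. Apply it conditionally on $\zeta$, with $s_0=e^{\omega\zeta}\beta/2$. Averaging gives $\sqrt{2\log m}+2\ge c\beta$, as required. ∎

*Proof of Theorem 4(b).* For $\alpha\in(0,1)$, let $S_\alpha$ be the positive stable variable with Laplace transform $e^{-t^\alpha}$. It tends to 1 in probability as $\alpha\uparrow1$. Fix $\alpha$ with $\mathbb E\tanh(|\log S_\alpha|/4)<\varepsilon$.

Let $\bar\Phi$ be the standard normal tail. Define $a$ by $K\bar\Phi(a)=1$, so that $a^2\sim2\log K$, and set $\beta^2=a^2/\alpha$.

**The compaction.** Draw $K$ centered Gaussian keys with independent coordinates of standard deviation $\sigma^2\sqrt d/a$, and give them value 0. Given $q$, their mass is $e^{\sigma^2\sqrt d|q|}\,\Sigma$, where
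$$\Sigma=\sum_{j\le K}e^{h(\xi_j-a)},\qquad h=\sigma^2\sqrt d\,|q|/a,$$
and the $\xi_j$ are independent standard normals. We have $h/a\to1/\alpha$ in probability. Along any sequence with this limit,
$$K\,\mathbb E\left[1-\exp\big(-te^{h(\xi_1-a)}\big)\right]=\int_0^\infty te^{-ty}\frac{\bar\Phi(a+h^{-1}\log y)}{\bar\Phi(a)}\,dy\longrightarrow\Gamma(1-\alpha)t^\alpha,$$
where $\Gamma$ is now the gamma function. Indeed, the ratio tends to $y^{-\alpha}$. Log-concavity of $\bar\Phi$ bounds it by $y^{-\alpha+o(1)}$ with an exponent independent of $y$, so dominated convergence applies.

Thus $\Sigma/\Gamma(1-\alpha)^{1/\alpha}$ converges in law to $S_\alpha$. For a suitable common weight,
$$\Lambda'-\Lambda=\log\frac\Sigma{\Gamma(1-\alpha)^{1/\alpha}}-\frac{\sigma^2}2(|q|-\sqrt d)^2-\log U.$$
The last two terms vanish in probability. By Lemma 1, some choice of synthetic keys has mean error at most $\varepsilon$.

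**The eviction.** Choose $c_\varepsilon>0$ with $\alpha(1+c_\varepsilon)<1$. Consider any eviction with at most $K^{1+c_\varepsilon}$ entries and log mass $\tilde\Lambda$. Write $q=r\theta$, where $\theta$ is uniform on the sphere and independent of $r$.

The cap bound $\Pr[\langle\theta,u\rangle>t]\le e^{-dt^2/2}$ for unit $u$ shows that, with probability $1-o(1)$, every kept key satisfies
$$\langle\theta,k_i\rangle\le\big(\sqrt{\alpha(1+c_\varepsilon)}+o(1)\big)\beta^2/\sqrt d.$$
This also bounds the derivative of $r\mapsto\tilde\Lambda(r\theta)$. For $r=(1+o(1))\sqrt d$, the function $\sigma^2r^2/2-\tilde\Lambda(r\theta)$ therefore increases at rate $\Omega_\varepsilon(\beta^2/\sqrt d)$, which tends to infinity.

The density of $r$ is bounded by an absolute constant, and $\log U\to0$ in probability. Hence $|\Lambda-\tilde\Lambda|\to\infty$ in probability, uniformly over evictions. Lemma 1 finishes the proof. ∎

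## F Limitations

All results concern one head, positive weights and size measured in entries. They do not cover signed reweighting or methods that cancel errors across layers. Except in Theorem 1(c), the lower bounds use the requirement that attention stay accurate when tokens are appended.

The results are asymptotic. The cache in Theorem 1 is constructed, and its constants grow very quickly as $\varepsilon$ decreases. We do not claim that trained models produce such caches.

The exponent in Theorem 3 is not optimized and gives no useful budget at current model sizes. The sampling guarantees also assume that scoring queries and test queries are independent draws from the same law.
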